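# Worst-Case Optimality of Variable Aggregation among Demand-Independent Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designing a compact approximate linear program (ALP) requires two choices: the basis functions, and a reduction of the exponentially many constraints. For network revenue management, Vossen and Zhang (2013) use separable basis functions and reduce by variable aggregation. We show that this construction and its higher-order versions are optimal in the worst case. The setting is any class of finite-state, finite-horizon dynamic programs that is closed under replication and whose events involve boundedly many components.

(i) Among ALPs whose basis functions and reduction are fixed before the arrival probabilities and the initial distribution, no polynomial-size program with \(o(m^{b+1})\) basis functions on \(m\) components has a better guarantee than degree-\(b\) basis functions with aggregation of constant order.

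(ii) For such programs with \(o(m^2)\) basis functions, and in the limit of short periods, the simplest aggregation is already the best approximation of the separable ALP.

(iii) In the same limit, adding one semidefinite constraint per period gives an approximation of the separable ALP that is Unique-Games-hard to improve, even with full use of the data.

For independent demand, it follows that no demand-independent ALP with subquadratically many basis functions, even if solved exactly, has a better worst-case ratio to the optimal revenue than the reduced program of Vossen and Zhang.

## 1. Introduction

The state of a network revenue management (RM) problem lists the remaining capacity of every resource, so its dynamic program is too large to solve. A standard remedy is to write the dynamic program as a linear program and restrict the value function to the span of a few basis functions (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003, Adelman 2007). The resulting approximate linear program (ALP) bounds the optimal revenue from above, but it still has exponentially many constraints.

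Several of these ALPs have compact equivalents. Tong and Topaloglu (2014) find one for the affine approximation. Kunnumkal and Talluri (2016) identify the separable piecewise linear approximation with the Lagrangian relaxation of Topaloglu (2009). Vossen and Zhang (2013) obtain both results from one procedure: aggregate the dual variables into marginal probabilities, then prove equivalence by Dantzig-Wolfe reformulation. Later work treats subnetwork basis functions (Laumer and Barz 2023) and weakly coupled dynamic programs (Brown and Zhang 2023). Equivalence has limits, since the affine ALP is NP-hard under multinomial logit choice (Kunnumkal and Talluri 2019).

Vossen and Zhang close by asking how far their procedure extends, and what can be guaranteed when it is inexact. Behind both questions lies a more basic one. Could different basis functions, or a cleverer reduction, give a better compact program? We answer this question in the worst case, for general event-based dynamic programs.

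Theorem 1 concerns arbitrary basis functions and arbitrary linear reductions. They may depend on the network and its rewards, but not on the arrival probabilities or the initial distribution. Suppose such a program has polynomial size and \(o(m^{b+1})\) basis functions. Then any error made by a constant-order aggregation of the degree-\(b\) ALP is also made by this program, on a replicated network with a random initial state. For network RM with zero-fare products allowed, the initial state can be taken to be deterministic. The threshold on the number of basis functions is sharp.

Theorem 2 shows that for \(b=1\) and short periods, higher-order aggregation is unnecessary. Every such program inherits each gap between the simplest aggregated program and the separable ALP. Theorem 3 drops all restrictions on the form of the method. It shows that each short-period gap of a semidefinite version of the aggregated program is Unique-Games-hard to close, and hence NP-hard to close given the recent preprint of OpenAI (2026).

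These theorems have static ancestors in constraint satisfaction, whose methods we use. Chan et al. (2016) and Lee et al. (2015) show that polynomial-size linear programs are no stronger than constant levels of the Sherali and Adams (1990) hierarchy. Ghosh and Tulsiani (2018) show that those levels are no stronger than the basic linear relaxation. Raghavendra (2008) proves optimality of the basic semidefinite relaxation under the Unique Games Conjecture.

In that literature the instance enters only the objective. In an ALP it also enters one flow equation per basis function and period. These equations must hold exactly, and the basis functions are arbitrary. Our main new step is to cancel all violations with one small nonnegative flow that follows the true dynamics. We also construct replicated instances in which each copy of a component obeys its own flow equation.

Section 2 sets up the model. Section 3 treats arbitrary basis functions. Sections 4 and 5 treat linear and semidefinite reductions of the separable approximation. Section 6 concludes.

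## 2. Model Formulation and Preliminaries

A *network* \(\mathcal N\) has components \(i\in[m]=\{1,\dots,m\}\) with finite state sets \(X_i\), and a finite set \(E\) of events. Event \(e\) has a nonempty scope \(I_e\) of at most \(L\) components and a finite action set \(U_e\). Write \(x_e\in X_e\) for the states in its scope. Action \(u\) earns \(r_e(x_e,u)\) and moves \(x_e\) to a random \(x_e'\), whose law depends on \((x_e,u)\). The other components do not move. An infeasible action is interpreted as a default feasible one.

In network RM, components are legs and events are product requests. Under customer choice with disjoint consideration sets, an event is the arrival of a segment and the actions are offer sets. Production, cancellation, and the transfer of a job between finite queues are also events.

An *instance* adds a horizon \(\tau\), an initial distribution \(\alpha\) on \(X=\prod_iX_i\), and probabilities \(\lambda_{t,e}\) that \(e\) is the event of period \(t\). We assume throughout that
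\[
\ell_t:=\sum_e\lambda_{t,e}<1 .
\]
The optimal expected reward is \(Z^*\).

Let \(\Omega=X\times\prod_eU_e\), and call the \(x_i\) and \(u_e\) its *coordinates*. Define on \(\Omega\)
\[
r_t=\sum_e\lambda_{t,e}\,r_e(x_e,u_e),\qquad P_tv=(1-\ell_t)v(x)+\sum_e\lambda_{t,e}\,\mathbb E[v(x')\mid x,e,u_e].
\]
We write \(\langle\nu,f\rangle\) for the integral of \(f\) under a signed measure \(\nu\), and define \(\nu P_t\) by \(\langle\nu P_t,v\rangle=\langle\nu,P_tv\rangle\). Distances between distributions are in total variation.

The *replicated network* \(\mathcal N^n\) has components \((i,a)\) for \(a\in[n]\). For each \(e\), \(\mathbf a\in[n]^{I_e}\) and \(j\in[n]\), it has an event \((e,\mathbf a,j)\) that acts like \(e\) on the components \((i,a_i)\). Replication preserves capacities, fares, choice models and \(L\). Note that \((\mathcal N^N)^n=\mathcal N^{Nn}\).

We use the Efron-Stein decomposition on a product probability space. For a set \(T\) of coordinates, let
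\[
\Pi_Tf=\sum_{W\subseteq T}(-1)^{|T\setminus W|}\,\mathbb E[f\mid W].
\]
These are mutually orthogonal projections, and \(\mathbb E[f\mid T]=\sum_{W\subseteq T}\Pi_Wf\).

### 2.1. Approximate Linear Programs and Their Reductions

A *scheme* specifies, for each period, a linear space \(\Phi_t\) of functions on \(X\) and a finite set \(Q_t\) of nonnegative functions on \(\Omega\). With \(v_{\tau+1}=0\), its bound is
\[
\begin{aligned}
\textbf{(ALP)}\qquad Z(\Phi,Q)=\inf\ &\langle\alpha,v_1\rangle\\
&v_t\in\Phi_t,\quad v_t-r_t-P_tv_{t+1}\in\operatorname{cone}(Q_t),\quad\forall t .
\end{aligned}
\]
A feasible \(v\) satisfies the Bellman inequalities, so \(Z(\Phi,Q)\ge Z^*\). Taking \(Q_t\) to be all point indicators gives the unreduced ALP.

A scheme may depend in any way on the network and the horizon, but not on \(\lambda\) or \(\alpha\). Some such restriction is needed, since otherwise the value function could be its own basis function.

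This definition covers reductions in the usual sense. Suppose \(\Phi_t\) contains the constants. The dual of the unreduced ALP chooses distributions \(p_t\) on \(\Omega\), subject to one flow equation per basis function. A reduction replaces \(p_t\) by a point of a polyhedron \(W_t\) that is independent of \((\lambda,\alpha)\) and contains a point \(w_t(\omega)\) for each \(\omega\in\Omega\). Its objective and flow equations are affine, and at \(w_t(\omega)\) they reproduce the column of \(\omega\).

Let \(Q_t\) consist of the constant \(1\) and the slacks of the inequalities of \(W_t\) at \(w_t(\omega)\). By Farkas' lemma, optimal multipliers of the flow equations, shifted by constants, are feasible in (ALP) and attain the value of the reduction. A lower bound on \(Z(\Phi,Q)\) therefore applies to the reduction.

### 2.2. Variable Aggregation

A function has *degree \(b\)* if it is a sum of functions of at most \(b\) components each. For \(d\ge b+L\), let \(Z_{b,d}\) be the bound when \(\Phi_t\) consists of the degree-\(b\) functions and \(Q_t\) of the indicators of assignments to at most \(d\) coordinates. Suitable constants \(v_t\) are feasible, so duality gives
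\[
\begin{aligned}
\textbf{(D}_{b,d}\textbf{)}\qquad Z_{b,d}=\max\ &\sum_t\langle\sigma_t,r_t\rangle\\
&\langle\sigma_1,\phi\rangle=\langle\alpha,\phi\rangle,\quad\langle\sigma_{t+1},\phi\rangle=\langle\sigma_t,P_t\phi\rangle,\quad\forall t<\tau,\ \phi\text{ of degree }b .
\end{aligned}
\]
Here each \(\sigma_t\) is a signed measure on \(\Omega\) whose marginals on at most \(d\) coordinates are nonnegative. Only these marginals appear in the program. They are the aggregated variables, and there are polynomially many for fixed \(d\). The case \(d=\infty\) is the unreduced degree-\(b\) ALP.

### 2.3. Separable Approximation

The separable ALP has value \(Z_S=Z_{1,\infty}\). For functions \(V_i\) on \(X_i\), let
\[
H_e(x_e;V)=\max_u\Big\{r_e(x_e,u)+\sum_{i\in I_e}\big(\mathbb E[V_i(x_i')\mid x_e,u]-V_i(x_i)\big)\Big\}.
\]
With \(V_{\tau+1}=0\), and \(\alpha_i\) the marginals of \(\alpha\),
\[
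\begin{aligned}
\textbf{(LP-S)}\qquad Z_S=\min\ &\sum_i\langle\alpha_i,V_{1,i}\rangle\\
&\sum_i(V_{t,i}-V_{t+1,i})(x_i)\ge\sum_e\lambda_{t,e}H_e(x_e;V_{t+1}),\quad\forall t,x .
\end{aligned}
\]

The simplest aggregation keeps one distribution \(y_{t,i}\) on each \(X_i\) and one distribution \(z_{t,e}\) on each \(X_e\times U_e\):
\[
\begin{aligned}
\textbf{(D-A)}\qquad Z_A=\max\ &\sum_{t,e}\lambda_{t,e}\langle z_{t,e},r_e\rangle\\
&y_{1,i}=\alpha_i,\quad y_{t+1,i}=y_{t,i}+\sum_{e:\,i\in I_e}\lambda_{t,e}\,(y'_{t,e,i}-y_{t,i}),\quad\forall t,i,\\
&x_i\text{ has law }y_{t,i}\text{ under }z_{t,e},\quad\forall t,e,\ i\in I_e .
\end{aligned}
\]
Here \(y'_{t,e,i}\) is the law of \(x_i'\) under \(z_{t,e}\), which is linear in \(z_{t,e}\). We write \(\mu_{t,e}\) for the marginal of \(z_{t,e}\) on \(X_e\).

Always \(Z^*\le Z_S\le Z_A\). For network RM with independent demand, the reduced program of Vossen and Zhang (2013) is a further aggregation of (D-A). Their Proposition 3 shows that its value is \(Z_S\).

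## 3. Optimality of Aggregation for Arbitrary Basis Functions

**Theorem 1.** *Let \(I\) be an instance on \(\mathcal N\) with horizon \(\tau\). Let \(b\ge1\) and \(b+L\le d\le\infty\). For each \(n\), let \((\Phi^n,Q^n)\) be a scheme for \(\mathcal N^n\) and \(\tau\) with*
\[
\dim\Phi_t^n=o(n^{b+1}),\qquad\text{and, if }d<\infty,\qquad|Q^n_t|=O(n^d).
\]
*Then there are instances \(I_n\) on \(\mathcal N^n\) such that \(Z^*(I_n)\to Z^*(I)\), \(\limsup Z_S(I_n)\le Z_S(I)\), and*
\[
\liminf_{n\to\infty}Z(\Phi^n,Q^n;I_n)\ge Z_{b,d}(I).
\]

We hide \(I\) in \(\mathcal N^n\). Draw indices \(a_i\) for \(i\in[m]\) and \(j_e\) for \(e\in E\), independently and uniformly from \([n]\). Give the event \((e,(a_i)_{i\in I_e},j_e)\) probability \(\lambda_{t,e}\), and give all other events probability zero. This identifies the coordinates of \(\Omega\) with a random set \(S\) of \(m+|E|\) *planted* coordinates.

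For a signed measure \(\nu\) on \(\Omega\) or \(X\), let \(\hat\nu\) be \(\nu\) on the planted coordinates times the uniform distribution on the others. Fix an optimal solution \(\sigma\) of (D\(_{b,d}\)) for \(I\). We first show that \(\hat\sigma\) nearly satisfies the inequalities and the flow equations of the scheme. We then make both hold exactly.

### 3.1. The Inequalities

The next lemma adapts the entropy and random restriction argument of Chan et al. (2016).

**Lemma 1.** *With probability \(1-o(1)\), there are nonnegative measures \(B_t\) of mass \(o(1)\) such that \(\langle\hat\sigma_t+B_t,q\rangle\ge0\) for all \(t\) and all \(q\in Q^n_t\).*

*Proof.* If \(d=\infty\), take \(B_t=0\). Otherwise, let \(\rho\) be the uniform distribution on the state-action pairs of \(\mathcal N^n\), and take expectations under \(\rho\). Scale each nonzero \(q\) so that \(\mathbb Eq=1\). The density \(s_t\) of \(\hat\sigma_t\) depends only on the planted coordinates, and \(|s_t|\le K\) for a constant \(K\).

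Call \(q\) *peaked* if \(q(\omega_q)>n^{d+1}\) at some point \(\omega_q\). For peaked \(q\) we use only that \(\langle\hat\sigma_t,q\rangle\ge-K\).

Suppose \(q\) is not peaked. For a set \(J\) of coordinates, let \(q_J=\mathbb E[q\mid J]\) and \(\operatorname{Ent}(J)=\mathbb E[q_J\ln q_J]\). This entropy lies in \([0,(d+1)\ln n]\). By Pinsker's inequality,
\[
\operatorname{Ent}(J\cup T)-\operatorname{Ent}(J)\ge\tfrac12\big(\mathbb E|q_{J\cup T}-q_J|\big)^2 .
\]
Start from \(J=\emptyset\). As long as some \(T\) with \(|T|\le m+|E|\) has \(\mathbb E|q_{J\cup T}-q_J|>1/\ln n\), add \(T\) to \(J\). The process stops with \(|J|=O(\ln^3n)\), and it does not involve the planting.

A coordinate of \(\Omega\) is planted in \(J\) only if its own index takes one of at most \(|J|\) values. Hence
\[
\Pr(|J\cap S|>d)=O\big((|J|/n)^{d+1}\big).
\]
By a union bound, with probability \(1-o(1)\) we have \(|J\cap S|\le d\) for every \(q\) that is not peaked. In that case \(\mathbb E[s_t\mid J]=\mathbb E[s_t\mid J\cap S]\ge0\), and
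\[
\langle\hat\sigma_t,q\rangle=\mathbb E[s_t\,q_{J\cup S}]\ge\mathbb E[s_t\,q_J]-K/\ln n\ge-K/\ln n .
\]
Let \(B_t\) be \((K/\ln n)\rho\) plus a point mass \(Kn^{-(d+1)}\) at \(\omega_q\) for each peaked \(q\in Q_t^n\). ∎

### 3.2. The Flow Equations

Define the residuals \(\epsilon_1=\alpha-\sigma_1^X\) and \(\epsilon_{t+1}=\sigma_tP_t-\sigma_{t+1}^X\), where the superscript denotes the state marginal. The next lemma is a dimension count of the kind used for linear approximation by Barron (1993).

**Lemma 2.** *With probability \(1-o(1)\), there are signed measures \(\kappa_t\) of total variation \(o(1)\) such that \(\langle\kappa_t,\phi\rangle=\langle\hat\epsilon_t,\phi\rangle\) for all \(t\) and all \(\phi\in\Phi^n_t\).*

*Proof.* Work in \(L^2\) of the uniform distribution on states. Let \(g_t\) be the density of \(\hat\epsilon_t\). Its norm does not depend on \(n\). Since \(\epsilon_t\) annihilates the degree-\(b\) functions, \(\Pi_Tg_t=0\) unless \(T\subseteq S\) and \(|T|>b\).

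A fixed set \(T\) of components is planted with probability at most \(n^{-|T|}\). For a fixed unit vector \(\phi\), averaging over the planting gives
\[
\mathbb E\,(g_t,\phi)^2\le\|g_t\|^2\sum_{|T|>b}\Pr(T\subseteq S)\,\|\Pi_T\phi\|^2\le\|g_t\|^2n^{-(b+1)} .
\]
Sum this over an orthonormal basis of \(\Phi^n_t\). The projection of \(g_t\) onto \(\Phi_t^n\) then has expected squared norm \(o(1)\). Let \(\kappa_t\) have this projection as its density, and apply Markov's inequality. ∎

### 3.3. Proof of Theorem 1

Fix a planting for which both lemmas hold. Let
\[
\beta=\frac{\sum_t\big(|\kappa_t|+B_t^X\big)}{\prod_t(1-\ell_t)} .
\]
This is a nonnegative measure on states, of mass \(o(1)\). We construct measures \(C_t\ge B_t\) on state-action pairs with
\[
C_1^X=\beta+\kappa_1,\qquad C_{t+1}^X=C_tP_t+\kappa_{t+1}.\tag{1}
\]

Suppose \(C_1,\dots,C_{t-1}\) are constructed. Since no event occurs in period \(s\) with probability \(1-\ell_s\), we have \(C_sP_s\ge(1-\ell_s)C_s^X\). The marginal prescribed by (1) therefore satisfies
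\[
C_t^X\ge\beta\prod_{s<t}(1-\ell_s)-\sum_{s\le t}|\kappa_s|\ge B_t^X .
\]
Let \(C_t\) be \(B_t\) plus the excess \(C_t^X-B_t^X\) placed on an arbitrary action. By (1), each \(C_t\) has mass \(o(1)\).

Put \(p_t=\hat\sigma_t+C_t\), and let \(v\) be any feasible solution of (ALP). Lemma 1 and \(C_t\ge B_t\) give
\[
\langle p_t,\ v_t-r_t-P_tv_{t+1}\rangle\ge0 .
\]
Unplanted components never move, so \(\hat\sigma_tP_t=\hat\sigma^X_{t+1}+\hat\epsilon_{t+1}\). Lemma 2 and (1) then give
\[
\langle p_1,v_1\rangle=\langle\hat\alpha+\beta,v_1\rangle,\qquad\langle p_t,P_tv_{t+1}\rangle=\langle p_{t+1},v_{t+1}\rangle .
\]
Summing over \(t\),
\[
\langle\hat\alpha+\beta,v_1\rangle\ge\sum_t\langle p_t,r_t\rangle=Z_{b,d}(I)+o(1),
\]
and the error term does not depend on \(v\).

Let the initial distribution \(\alpha_n\) of \(I_n\) be \(\hat\alpha+\beta\), normalized. This proves the lower bound. The value function of \(I_n\) is that of \(I\), read on the planted components. An optimal solution of (LP-S) for \(I\), extended by zero, is feasible for \(I_n\). Since \(\alpha_n\) is within \(o(1)\) of \(\hat\alpha\), the other two claims follow. ∎

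### 3.4. Implications

The *worst-case ratio* of a bound is the supremum of its ratio to \(Z^*\) over instances with \(Z^*>0\). In the size bounds below, constants may depend on the sizes of the state and action sets, but not on the horizon.

**Corollary 1.** *Consider a class of networks with nonnegative rewards and scopes of size at most \(L\), closed under replication. Suppose a family of schemes has \(\dim\Phi_t=o(m^{b+1})\) and \(|Q_t|=O((m+|E|)^D)\). Then its worst-case ratio is at least that of \(Z_{b,d}\), where \(d=\max\{b+L,\ D(L+1)\}\). With no bound on \(|Q_t|\), the same holds for \(d=\infty\).*

*Proof.* The network \(\mathcal N^n\) has \(O(n)\) components and \(O(n^{L+1})\) events. Apply Theorem 1. ∎

**Corollary 2.** *For a class of RM networks that is also closed under adding zero-fare single-leg products, Corollary 1 holds with both ratios restricted to instances that start at full capacity. In particular, under independent demand, no family of schemes with \(o(m^2)\) basis functions has a better worst-case ratio than the reduced program of Vossen and Zhang.*

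*Proof.* Let \(I\) start at full capacity, and add a zero-fare product on each leg. On \(\mathcal N^n\), precede the horizon by periods in which one zero-fare product is requested with probability \(1/2\). Use enough of them that, with probability at least \(1-1/n\), every leg receives as many requests as it has seats. Apply Theorem 1 to the last \(\tau\) periods of the scheme, and let \(t_0\) be the first of those periods.

From the full capacity vector \(c\), any state \(x\) can be reached at time \(t_0\) with probability at least \(1-1/n\). A feasible \(v\) satisfies the Bellman inequalities and is nonnegative, so \(v_1(c)\ge(1-1/n)\,v_{t_0}(x)\). Averaging over \(\alpha_n\) gives \(v_1(c)\ge Z_{b,d}(I)-o(1)\). The optimal revenue is still \(Z^*(I)\), because discarding seats never helps. ∎

The condition \(o(n^{b+1})\) cannot be weakened to \(O(n^{b+1})\). Take one period and one unit-fare product that uses \(b+1\) legs. Each leg has a seat independently with probability \(1/2\), so \(Z^*=\lambda2^{-(b+1)}\). The uniform distribution on states with an even number of empty legs has the same marginals on any \(b\) legs. Hence \(Z_{b,\infty}\ge2Z^*\). Yet degree \(b+1\) is exact on every one-period instance on \(\mathcal N^n\).

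## 4. The Optimal Linear Reduction of the Separable Approximation

In Theorem 1, the order \(d\) grows with the size of the competing program. We now show that for \(b=1\) the single program (D-A) matches competitors of every polynomial size. We work with short periods, the regime in which the discrete model approximates Poisson arrivals.

A pair \((Z^+,Z^-)\) is a *gap* of a program on \(\mathcal N\) if there is a sequence of instances on \(\mathcal N\) along which

- \(\sum_t\ell_t\) is bounded by some \(\Lambda\), and \(\max_t\ell_t\to0\);
- the program has value at least \(Z^+\), and \(Z_S\le Z^-\).

**Theorem 2.** *Let \((Z^+,Z^-)\) be a gap of (D-A) on \(\mathcal N\), and let \(d<\infty\). Suppose schemes are given for all \(\mathcal N^n\) and all horizons, with \(\dim\Phi_t=o(n^2)\) and \(|Q_t|=O(n^d)\) for each fixed horizon. Then for every \(\varepsilon>0\) there is an \(N\) such that, for all large \(n\), some instance on \(\mathcal N^{Nn}\) has*
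\[
Z^*\le Z_S\le N(Z^-+\varepsilon)\qquad\text{and}\qquad Z(\Phi,Q)\ge N(Z^+-\varepsilon).
\]

As in Ghosh and Tulsiani (2018), we interconnect many copies of a gap instance. The connections will be random enough that \(Z_S\) per copy barely increases, and sparse enough that no small set of coordinates detects an inconsistency.

### 4.1. Lifted Instances

The *load* of component \(i\) in period \(t\) is \(\sum_{e:\,i\in I_e}\lambda_{t,e}\). In intermediate steps we use (LP-S) whenever all loads are at most one, even if \(\ell_t\ge1\). Let \(\operatorname{sp}f=\max f-\min f\) and \(\bar r=\max|r_e|\).

**Lemma 3.** *Suppose the loads in period \(t\) are at most \(h_t\le1\), with \(\sum_th_t\le\Lambda\). Then (LP-S) has an optimal solution with*
\[
\operatorname{sp}V_{t,i}\le C,\qquad|H_e(\cdot\,;V_t)|\le C,\qquad\sum_{t,i}\operatorname{sp}(V_{t,i}-V_{t+1,i})\le Cm,
\]
*where \(C\) depends only on \(L\), \(\bar r\), \(\Lambda\) and \(\max_i|X_i|\).*

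*Proof.* Let \(K_{\tau+1}=0\) and \(K_t=K_{t+1}+2h_t(\bar r+LK_{t+1})\). Then \(K_1\le\bar re^{2L\Lambda}\). Take an optimal solution \(V^0\) and truncate it:
\[
V_{t,i}=\min\{V^0_{t,i},\ K_t+\min V^0_{t,i}\}.
\]
Write the constraints as \(\sum_iV_{t,i}(x_i)\ge G_t(x;V_{t+1})\), where
\[
G_t(x;V)=\sum_iV_i(x_i)+\sum_e\lambda_{t,e}H_e(x_e;V).
\]
Since loads are at most one, \(G_t\) is nondecreasing in \(V\). Since \(|H_e(\cdot\,;V_{t+1})|\le\bar r+LK_{t+1}\), changing one \(x_i\) changes \(G_t(x;V_{t+1})\) by at most \(K_t\).

Given \(x\), suppose truncation is active at \(k\) components. Move each of them to a minimizer of \(V^0_{t,i}\), and call the result \(\tilde x\). Then
\[
\sum_iV_{t,i}(x_i)=\sum_iV^0_{t,i}(\tilde x_i)+kK_t\ge G_t(\tilde x;V_{t+1})+kK_t\ge G_t(x;V_{t+1}).
\]
Thus \(V\le V^0\) is feasible, hence optimal, and the first two bounds hold.

For the third, let \(D_{t,i}=V_{t,i}-V_{t+1,i}\). Feasibility gives \(\sum_i\min D_{t,i}\ge-mh_t(\bar r+LK_1)\). With means taken uniformly over states,
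\[
\sum_{t,i}\operatorname{mean}D_{t,i}=\sum_i\operatorname{mean}V_{1,i}\le Z_S+mK_1\le m(\Lambda\bar r+K_1).
\]
Finally, \(\operatorname{sp}D_{t,i}\le|X_i|(\operatorname{mean}D_{t,i}-\min D_{t,i})\). ∎

A *wiring* on \(N\) copies assigns to each event \(e\) a distribution \(w_e\) on \([N]^{I_e}\) with uniform marginals. Given an instance \(I\) and a wiring \(w_t\) for each period, the *lift* \(J\) on \(\mathcal N^N\) gives the event \((e,\mathbf a,1)\) probability \(N\lambda_{t,e}w_{t,e}(\mathbf a)\). All other events have probability zero. Each copy then has the same load as its original.

A state \(x\) of \(\mathcal N^N\) induces two kinds of statistics. The first is the empirical distribution of the states of the copies of \(i\). The second is the law of the pattern \((x_{i,a_i})_{i\in I_e}\) when \(\mathbf a\) is drawn from \(w_e\). The wiring is *\(\delta\)-sound* if, for every \(x\), all these statistics are within \(\delta\) of the corresponding marginals of a single distribution \(p\) on \(X\).

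**Lemma 4.** *Suppose \(\sum_t\ell_t\le\Lambda\) in \(I\), every wiring is \(\delta\)-sound, and each copy of \(i\) has initial law within \(\delta\) of \(\alpha_i\). Then \(Z_S(J)\le N(Z_S(I)+C'\delta)\), where \(C'\) depends only on \(\mathcal N\) and \(\Lambda\).*

*Proof.* Give every copy of \(i\) the functions \(V_{t,i}\) of Lemma 3 for \(I\). After division by \(N\), the constraint of \(J\) at \((t,x)\) is linear in the statistics of \(x\). It holds when they are replaced by the marginals of \(p\). It is therefore violated by at most \(\delta\sum_i\operatorname{sp}D_{t,i}+2\delta C\ell_t\), which sums over \(t\) to at most \(\delta C(m+2\Lambda)\).

Adding constants to \(V\) removes the violations at this cost. The change of initial laws costs at most \(\delta Cm\) more. ∎

**Lemma 5.** *For every \(\delta>0\) and \(g\), there are \(N\) and a \(\delta\)-sound wiring whose incidence graph, between component copies and events in use, has no cycle of length at most \(g\).*

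*Proof.* For each \(e\), \(k\in[\Delta]\) and \(i\in I_e\), take an independent uniform permutation \(\pi_{e,k,i}\) of \([N]\). Let \(w_e\) be uniform on the \(\Delta N\) tuples \((\pi_{e,k,i}(j))_{i\in I_e}\), where \(k\in[\Delta]\) and \(j\in[N]\).

Fix a state \(x\), and let \(p\) be the product of its empirical distributions. The expected frequency of each pattern is its probability under \(p\). A transposition changes a pattern count by at most two. Exposing the permutations one value at a time, Azuma's inequality bounds the probability that a frequency deviates by more than \(\delta'\) by
\[
2\exp\big(-\delta'^2\Delta N/(8L)\big).
\]
There are \(|X|^N\) states. For a large constant \(\Delta\), the wiring is thus \(\delta/2\)-sound with probability \(1-o(1)\) as \(N\to\infty\).

There are \(O(N^k)\) possible cycles of length \(k\le g\), and each is present with probability \(O(N^{-k})\). So some \(\delta/2\)-sound wiring has at most \(\sqrt N\) short cycles.

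Take an incidence \((v,f)\) on a short cycle. Degrees are bounded, so for large \(N\) the same permutation has an incidence \((v',f')\) that is at distance greater than \(g\) and lies on no short cycle. Replace the two by \((v,f')\) and \((v',f)\). A new short cycle would require an old short path between the two incidences, or an old short cycle through \((v',f')\). Neither exists. At most \(\sqrt N\) such switches remove all short cycles, and they change the pattern frequencies by \(o(1)\). ∎

### 4.2. Extending Local Distributions

The next lemma uses noisy propagation along forests, an idea of de la Vega and Kenyon-Mathieu (2007) and Khot et al. (2014). We need a version that preserves the prescribed marginals exactly.

**Lemma 6.** *For \(\theta\in(0,1/2)\) and \(k\ge L\), there is a \(g\) with the following property. Consider a hypergraph with edges of size at most \(L\), whose incidence graph has no cycle of length at most \(g\). Give each vertex a distribution \(y_v\ge\theta\). Give each edge \(f\) a distribution \(\mu_f\) with marginals \(y_v\), such that \(\mu_f\ge2\theta y_f\), where \(y_f=\prod_{v\in f}y_v\). Then some signed measure has these vertex and edge marginals, and has nonnegative marginals on all sets of at most \(k\) vertices.*

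*Proof.* Define \(\nu_f\) by \(\mu_f=(1-\theta)^2\nu_f+(2\theta-\theta^2)y_f\). It is a distribution with marginals \(y_v\). Densities and expectations below refer to \(y=\prod_vy_v\). Choose an integer \(r\ge1\) with \(4^kk^2(1-\theta)^r\theta^{-k}\le\theta\), and let \(g=4k^2r\).

For \(|T|\le k\), let \(F_T\) be the union of the paths of at most \(r\) edges between vertices of \(T\). Such paths are unique, so \(F_T\) has at most \(k^2r\) edges and is a forest. Retain each of its edges independently with probability \(1-\theta\), and form the product of \(\nu_f/y_f\) over the retained edges. Integrating out leaves shows that this is a probability density. Let \(s_T\) be its marginal density on \(T\), averaged over the retention.

Let \(U\subseteq T\). To find the marginal on \(U\), repeatedly integrate out an edge that has at most one vertex lying in \(U\) or in another remaining edge. What remains is the union of the retained paths between vertices of \(U\). This union is the same for \(F_T\) and \(F_U\), unless one of at most \(k^2\) paths longer than \(r\) is retained. Densities on \(U\) lie in \([0,\theta^{-k}]\), so
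\[
\big|\mathbb E[s_T\mid U]-s_U\big|\le k^2(1-\theta)^r\theta^{-k}.\tag{2}
\]
The left side is zero when \(T\) is a vertex or an edge.

Set \(s=\sum_{|U|\le k}\Pi_Us_U\). For \(|T|\le k\),
\[
\mathbb E[s\mid T]-s_T=\sum_{U\subseteq T}\Pi_U\big(s_U-\mathbb E[s_T\mid U]\big).
\]
Each \(\Pi_U\) increases the supremum norm by a factor of at most \(2^k\). By (2), the difference is at most \(\theta\) in absolute value, and it vanishes on vertices and edges. The measure with density \((1-\theta)s+\theta\) has the required properties. ∎

### 4.3. Proof of Theorem 2

We may assume \(d\ge L+1\). Choose \(\delta\in(0,1)\) with \((C'+2\Lambda\bar r)\delta\le\varepsilon/2\). Let \(I\) be an instance of the gap sequence with all \(\ell_t\le1/2\).

We first make the solution of (D-A) positive. Define \((y^0,z^0)\) from uniform initial marginals by the flow equations, taking \(z^0_{t,e}\) to be the product of the \(y^0_{t,i}\) with a fixed action. Then \(y^0_{t+1,i}\ge(1-\ell_t)y^0_{t,i}\), so \(y^0_{t,i}\ge e^{-2\Lambda}/|X_i|\).

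Let \((y,z)\) mix an optimal solution of (D-A) with \((y^0,z^0)\), with weights \(1-\delta\) and \(\delta\). It satisfies the flow equations, its initial marginals are within \(\delta\) of the \(\alpha_i\), and its value is at least \(Z^+-2\delta\Lambda\bar r\). Moreover \(y_{t,i}\ge\theta\) and \(\mu_{t,e}\ge2\theta\) entrywise, for some \(\theta\in(0,1/2)\) that depends only on \(\mathcal N\), \(\Lambda\) and \(\delta\).

Take \(g\) from Lemma 6 with \(k=dL\), and then \(N\) and a wiring from Lemma 5. None of these depends on \(I\), so we may now choose \(I\) with all \(\ell_t\le1/(2N)\). Let \(J\) be its lift, with independent initial states of laws \(y_{1,i}\). The total event probability in each period is \(N\ell_t\le1/2\), so \(J\) is an instance. Lemma 4 gives
\[
Z_S(J)\le N(Z^-+\varepsilon/2).
\]

For each \(t\), Lemma 6 gives a signed measure on the states of \(J\) with marginals \(y_{t,i}\) and \(\mu_{t,e}\). Extend it to actions. Each copy of \(e\) in use independently draws its action from \(z_{t,e}\), conditioned on the states in its scope. Unused events take a fixed action.

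A marginal on \(d\) coordinates involves at most \(dL\) component states, so it is nonnegative. The wiring has uniform marginals, so the flow equation of each copy is that of its original in (D-A). We thus have a feasible solution of (D\(_{1,d}\)), and
\[
Z_{1,d}(J)\ge N(Z^+-\varepsilon/2).
\]
Apply Theorem 1 to \(J\) with \(b=1\). ∎

### 4.4. An Example with Customer Choice

Take \(K\ge3\) legs, each of which initially has one seat with probability \(1/2\). Each pair of legs has its own segment with two unit-fare products, one on each leg. A customer buys whenever at least one of them is offered. Spread a total arrival probability of one evenly over segments and periods.

In (D-A), take a symmetric solution in which the two legs of a pair never both have a seat. The probability of a seat stays between \(1/2-1/K\) and \(1/2\), so \(Z_A\ge1-2/K\).

In the dual of (LP-S), the number \(W\) of empty legs has mean at least \(K/2\) in every period. Jensen's inequality gives \(\mathbb E[W(W-1)]\ge\frac K2(\frac K2-1)\), so \(Z_S\le\frac34+\frac1{4(K-1)}\).

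Let \(K\to\infty\) and apply Theorem 2. For this choice model with random initial capacities, no polynomial-size scheme with \(o(m^2)\) basis functions stays within a factor smaller than \(4/3\) of the separable ALP.

## 5. The Optimal Polynomial-Time Approximation of the Separable ALP

We now allow methods that are not linear programs and that use all the data.

Omit one state from each \(X_i\), and consider the constant \(1\) together with the indicators of the remaining states. Let **(D-SDP)** be (D-A) with the following constraint in each period. There is a positive semidefinite matrix, indexed by these functions, that agrees with their second moments under each \(y_{t,i}\) and each \(\mu_{t,e}\). Its other entries are free. Related marginal and semidefinite relaxations for Markov processes appear in Zhang et al. (2026).

True distributions satisfy this constraint, so \(Z_S\le Z_{SDP}\le Z_A\). In the example above, the constraint implies the inequality that we obtained from Jensen's inequality.

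A *unique game* is a bipartite graph with a bijection \(\pi_{wa}\) of \([R]\) on each edge \((w,a)\). A labeling satisfies the edge if \(\pi_{wa}\) maps the label of \(w\) to the label of \(a\). The problem UG\((\eta)\) is to distinguish games in which a fraction \(1-\eta\) of the edges can be satisfied from games in which at most a fraction \(\eta\) can. Khot (2002) conjectured that for each \(\eta>0\) it is NP-hard for some fixed \(R\). A proof appears in the preprint of OpenAI (2026).

**Theorem 3.** *Let \((Z^+,Z^-)\) be a gap of (D-SDP) on \(\mathcal N\), attained with rational data, and let \(\varepsilon>0\). There is an \(\eta>0\) such that, for every fixed \(R\), UG\((\eta)\) reduces in polynomial time to the following problem. Given \(N\) and an instance on \(\mathcal N^N\) with independent initial states, distinguish*
\[
Z_S\ge N(Z^+-\varepsilon)\qquad\text{from}\qquad Z_S\le N(Z^-+\varepsilon).
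\]

Suppose \(Z^->0\). Given the hardness of unique games and P ≠ NP, no polynomial-time upper bound on \(Z_S\) has a ratio guarantee better than \(Z^+/Z^-\) on these networks. The reduction preserves deterministic initial states.

The proof follows the construction of Raghavendra (2008), with the decoding argument of Khot et al. (2007). A single good labeling would give each copy a fixed state, which violates its flow equation. We repeat every label many times and average over the repetitions.

### 5.1. Two Tools

**Lemma 7.** *Under the assumptions of Lemma 3, replace every period by \(k\) periods with probabilities \(\lambda_{t,e}/k\). Then \(Z_S\) changes by at most \(Cm\max_th_t\).*

*Proof.* Let \(h=\max_th_t\). Note that
\[
|H_e(\cdot\,;V)-H_e(\cdot\,;V')|\le\sum_{i\in I_e}\operatorname{sp}(V_i-V_i').
\]
Take the solution of Lemma 3 for the original program and interpolate it linearly in time. Each new constraint within period \(t\) is violated by at most \((h/k)\sum_i\operatorname{sp}D_{t,i}\). The total violation is at most \(hCm\).

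Conversely, take the solution of Lemma 3 for the refined program, and add the \(k\) constraints of period \(t\). Replace each argument of \(H_e\) by the solution at the end of the period. The error is at most \(h\) times the sum of the spans of the increments within the period, again at most \(hCm\) in total. In both cases, adding constants restores feasibility. ∎

Let \(F\) be a vector-valued function of independent, identically distributed entries. Let \(TF\) be its expectation after each entry is resampled independently with probability \(\delta\). The influence of entry \(j\) is \(\mathbb E\|F-\mathbb E_jF\|^2\), where \(\mathbb E_j\) averages over that entry.

Influence is convex in \(F\). If \(F\) takes values in a probability simplex, each influence of \(TF\) is at most one. Their sum is at most \(\max_kk(1-\delta)^{2k}\le1/\delta\).

**Invariance principle** (Mossel et al. 2010, Isaksson and Mossel 2012). *Fix a finite probability space, \(\delta,\delta'>0\), and a Lipschitz function \(\Psi\) on \(\mathbb R^k\). There is an \(\iota>0\) such that the following holds for any number of entries and any \([0,1]^k\)-valued \(F\) for which all influences of \(TF\) are at most \(\iota\). Write \(TF\) as a multilinear polynomial in centered functions of the entries. Replace these functions by centered Gaussian variables with the same covariances, independently across entries. Then \(\mathbb E\Psi(TF)\) changes by at most \(\delta'\).*

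### 5.2. Construction

Choose \(I\) from the gap sequence with \(Cm\max_t\ell_t\le\varepsilon/2\). Let \((y,z)\) be optimal for (D-SDP). Fix a small rational \(\delta>0\), and let \(M=\lceil\delta^{-2}\rceil\). Constants in \(O(\delta)\) depend only on \(I\).

For each \(t\), choose positive rational distributions \(\tilde y_{t,i}\) and \(\tilde\mu_{t,e}\), within \(\delta\) of \(y_{t,i}\) and \(\mu_{t,e}\), that satisfy the marginal and semidefinite constraints. To obtain them, mix with the uniform distribution on \(X\), whose moment matrix is positive definite. Then move to a nearby rational point of the affine space of equality constraints. Let \(K\) be a common denominator of the \(\tilde y_{t,i}\), and let \(\chi_{t,i}:[K]\to X_i\) map the uniform distribution to \(\tilde y_{t,i}\).

Given a unique game, create \(\deg(a)\) twins of each right vertex \(a\). A copy is indexed by a twin and a string \(\xi\in[K]^{[R]\times[M]}\). The number \(N\) of copies is linear in the size of the game.

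The wiring \(w_{t,e}\) is the following experiment.

1. Draw a left vertex \(w\) with probability proportional to its degree.
2. For each position \((j,s)\in[R]\times[M]\), independently draw a pattern from \(\tilde\mu_{t,e}\). This gives a string \(\zeta_i\) over \(X_i\) for each \(i\in I_e\).
3. Independently for each \(i\in I_e\), resample each entry of \(\zeta_i\) from \(\tilde y_{t,i}\) with probability \(\delta\). Draw a uniform edge \((w,a)\) at \(w\), and move entry \((j,s)\) to position \((\pi_{wa}(j),s)\). Output a uniform twin of \(a\) and a uniform \(\xi\) among those that \(\chi_{t,i}\) maps to the resulting string.

Each output copy is uniformly distributed, so this is a wiring. It is computable in polynomial time. Let \(J\) be the lift, with independent initial states of laws \(\alpha_i\).

**Lemma 8.** *If a fraction \(1-\delta\) of the edges can be satisfied, then \(Z_S(J)\ge N(Z^+-O(\delta))\).*

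*Proof.* Let \(j_a\) be the label of \(a\). In period \(t\), draw one uniform \(s\in[M]\). Give the copy of \(i\) indexed by a twin of \(a\) and by \(\xi\) the state \(\chi_{t,i}(\xi_{j_a,s})\). This defines a distribution \(p_t\) on the states of \(J\).

For a random copy of \(i\), its marginal under \(p_t\) is the empirical distribution of \(M\) independent samples from \(\tilde y_{t,i}\). Its expected distance from \(y_{t,i}\) is \(O(\delta)\).

For a tuple drawn from \(w_{t,e}\), all the chosen edges are satisfied with probability at least \(1-L\delta\). In that case its marginal under \(p_t\) is the empirical distribution of \(M\) independent patterns, each with law within \(L\delta\) of \(\tilde\mu_{t,e}\). Its expected distance from \(\mu_{t,e}\) is therefore \(O(\delta)\).

Let \(V\) be the solution of Lemma 3 for \(J\). Let \(\bar V_{t,i}\) be its average over the copies of \(i\), and \(V_{t,\mathbf a}\) its restriction to a tuple \(\mathbf a\). Average the constraints of period \(t\) under \(p_t\) and divide by \(N\). The bounds of Lemma 3 give
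\[
\begin{aligned}
\sum_i\langle y_{t,i},\bar V_{t,i}-\bar V_{t+1,i}\rangle
&\ge\sum_e\lambda_{t,e}\,\mathbb E_{\mathbf a}\big\langle\mu_{t,e},H_e(\cdot\,;V_{t+1,\mathbf a})\big\rangle-O(\delta)\\
&\ge\sum_e\lambda_{t,e}\langle z_{t,e},r_e\rangle+\sum_i\langle y_{t+1,i}-y_{t,i},\bar V_{t+1,i}\rangle-O(\delta).
\end{aligned}
\]
The second line replaces the maximum in \(H_e\) by the actions of \(z_{t,e}\). It then uses the uniform marginals of the wiring and the flow equations. Summing over \(t\) gives \(\sum_i\langle\alpha_i,\bar V_{1,i}\rangle\ge Z^+-O(\delta)\). ∎

**Lemma 9.** *There is an \(\eta>0\), independent of \(R\), such that every \(w_t\) is \(2\delta\)-sound whenever at most a fraction \(\eta\) of the edges can be satisfied.*

*Proof.* Fix \(t\) and a state \(x\) of \(J\). For a string \(\zeta\) over \(X_i\), let \(F_{i,a}(\zeta)\) be the distribution of the state of a copy of \(i\), taken over the twins of \(a\) and the strings \(\xi\) that map to \(\zeta\). Let \(F_{i,w}\) be the average of \(F_{i,a}\) over the edges at \(w\), with positions moved as in step 3. Given \(w\), the pattern of event \(e\) has law
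\[
\mathbb E_\zeta\bigotimes_{i\in I_e}TF_{i,w}(\zeta_i).\tag{3}
\]
The empirical distribution of the copies of \(i\) is the average of \(\mathbb E\,TF_{i,w}\) over \(w\).

Call \(w\) *good* if, for every \(i\), all influences of \(TF_{i,w}\) are at most \(\iota\). By the semidefinite constraint, there is one centered Gaussian vector whose covariances match those of the centered state indicators on every scope and every component. Substitute independent copies of it, one per position, into all the \(TF_{i,w}\). Project each result onto the simplex on \(X_i\), and draw the \(x_i\) independently from these projections. This defines a distribution \(p_w\) on \(X\).

A pattern probability is a product of coordinates of the projections, and so is a Lipschitz function. Apply the invariance principle to each scope and each component. If \(\iota\) is small enough and \(w\) is good, the marginals of \(p_w\) are within \(\delta\) of (3) and of \(\mathbb E\,TF_{i,w}\). The choice of \(\iota\) is independent of \(R\) and can be made for all \(t\) at once. If \(w\) is good with probability at least \(1-\delta\), the average of the \(p_w\) shows \(2\delta\)-soundness at \(x\).

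Suppose instead that \(w\) is bad with probability greater than \(\delta\). Assign each bad \(w\) a position with influence above \(\iota\) in some \(TF_{i,w}\). By convexity, on at least a fraction \(\iota/2\) of its edges, the corresponding position has influence at least \(\iota/2\) in \(TF_{i,a}\).

Each \(a\) has at most \(2m/(\delta\iota)\) positions with this much influence for some \(i\). Assign it one of them at random, and use the first entries of the assigned positions as labels. The expected fraction of satisfied edges is at least \(\delta^2\iota^2/(4m)\). This is impossible for any smaller \(\eta\). ∎

*Proof of Theorem 3.* Choose \(\delta\) so that the errors in Lemmas 4 and 8 are at most \(N\varepsilon/2\). Then choose \(\eta\le\delta\) as in Lemma 9. The two cases of UG\((\eta)\) give
\[
Z_S(J)\ge N(Z^+-\varepsilon/2)\qquad\text{and}\qquad Z_S(J)\le N(Z^-+\varepsilon/2),
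\]
respectively. Finally, split each period of \(J\) into \(N\) periods. The total event probability in each becomes \(\ell_t<1\), so the result is an instance. By Lemma 7, \(Z_S\) changes by at most \(CmN\max_t\ell_t\le N\varepsilon/2\). ∎

## 6. Summary and Future Directions

Low-degree basis functions with variable aggregation give the best worst-case bounds among demand-independent ALPs of polynomial size and comparable dimension. For subquadratic dimension and short periods, the simplest aggregation is already the best such approximation of the separable ALP. Improving on its semidefinite version, by any polynomial-time method, is as hard as unique games. One gap example for an explicit small program therefore limits every method of the corresponding kind.

These results compare worst cases, and they concern bounds rather than policies. Other programs can be better on particular instances. The instances in Theorems 1 and 2 contain many idle components, so those theorems do not cover basis functions chosen after the demand is seen. Theorem 3 allows such dependence, but its benchmark is the separable ALP. It remains open to find the best polynomial-time bound on the dynamic program itself.
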